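# Exact landmark requirements for learning Koopman operators with sketching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel estimators of the Koopman operator become affordable on large datasets once inputs and outputs are projected on randomly chosen landmarks. Meanti et al. proved that Nyström ridge regression keeps the optimal operator norm rate at one level of regularity, and left smoother and misspecified problems open. We determine its worst-case error, up to constant factors, as a function of the sample size and of the numbers of input and output landmarks, for every regularity $\alpha\in(0,2]$. We also show that no estimator supported on the same landmarks does better. The output sketch follows a law of its own: its logarithmic factor disappears as soon as $\alpha>1$, its exponent changes at a second threshold, and it can be polynomially smaller for time-reversible dynamics. Smooth systems can thus be learned at a faster rate, and in some regimes with fewer landmarks, than was previously guaranteed.

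## 1 Introduction

A stochastic dynamical system can be studied through its Koopman operator, which sends an observable to its expected value one step later. This operator is linear even when the dynamics is not, and its spectrum separates slow motions from fast ones. Kernel ridge regression (KRR) estimates it from $n$ observed transitions at a cost cubic in $n$. The Nyström method lowers this cost by expressing the estimator through $m_X$ input states and $m_Y$ output states, called landmarks. This paper determines how large these two numbers must be.

**Related works.** Kostic et al. [2] introduced the statistical framework. The operator norm source condition used below, and the corresponding rates without sketching, come from [3]. Misspecified problems are treated in [4] for scalar outputs and in [5, 6] in Hilbert–Schmidt norm.

For scalar regression, where only inputs are sketched, sufficient numbers of landmarks go back to Rudi et al. [7]. Wang and Wang [8] cover misspecified targets under an embedding condition. El Ahmad et al. [9] sketch both sides and bound the Hilbert–Schmidt error in the attainable case. Caldarelli et al. [10] bound the distance between sketched and exact estimators for control systems.

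The closest result is Theorem 4.6 of Meanti et al. [1]. For regularity $\alpha=1$, spectral exponent $\beta$ and embedding exponent $\tau$, it gives the squared error $n^{-1/(1+\beta)}$ with $m_X=m_Y\gtrsim n^{\tau/(1+\beta)}\log n$. Their conclusion asks about source conditions and the misspecified setting.

**Contributions.** We answer both questions with matching upper and lower bounds, logarithms included. At $\alpha=1$ we recover the theorem of [1] and show that its number of landmarks is necessary.

The upper bound for the input sketch adapts the arguments of [7, 4, 1]. The main new part concerns the output sketch. The analyses in [1, 9] control it through the reconstruction error of the kernel, which ignores the dynamics. We show that this is wasteful for every $\alpha>1$, and we find the correct order both for general and for reversible systems.

**Structure of the paper.** Section 2 fixes the setting and Section 3 the estimators. Section 4 states and discusses the bounds. The proofs are in the appendices.

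## 2 Background

**Notation.** We write $(u\otimes v)w=\langle v,w\rangle u$, $P^\perp=I-P$ and $C_\lambda=C+\lambda I$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide factors that depend only on the exponents and constants in Assumptions 4.1–4.4.

**Setting.** Let $\rho$ be the law of two consecutive states $(x,y)$ of a stationary Markov chain on $\mathcal X$, with invariant law $\pi$. The Koopman operator and its adjoint are the contractions of $L^2_\pi$ given by
$$\mathcal Kg(x)=\mathbf E[g(y)\mid x],\qquad \mathcal K^*g(y)=\mathbf E[g(x)\mid y].$$
The dynamics is *reversible* if $\mathcal K=\mathcal K^*$. As in [1, Theorem 4.6], the data $(x_i,y_i)_{i\le n}$ are i.i.d. with law $\rho$.

**Kernel-based learning.** Let $\mathcal H$ be a separable reproducing kernel Hilbert space with kernel $k$ and measurable feature map $\phi$. Let $S:\mathcal H\to L^2_\pi$ be the inclusion, and put
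$$C=S^*S,\qquad T=SS^*,\qquad Z=\mathcal KS,\qquad C_{XY}=S^*Z.$$
The empirical versions of $C$ and $C_{XY}$ are $\hat C=\frac1n\sum_i\phi(x_i)\otimes\phi(x_i)$ and $\hat C_{XY}=\frac1n\sum_i\phi(x_i)\otimes\phi(y_i)$. The excess risk in operator norm of $A:\mathcal H\to\mathcal H$ is
$$\mathcal E(A)=\|Z-SA^*\|^2_{\mathcal H\to L^2_\pi}.$$
It controls spectral residuals: if $A^*\varphi=z\varphi$, then $\|\mathcal KS\varphi-zS\varphi\|\le\mathcal E(A)^{1/2}\|\varphi\|_{\mathcal H}$.

## 3 Nyström estimators with two sets of landmarks

Choose $I_X,I_Y\subset\{1,\dots,n\}$ of sizes $m_X,m_Y\ge1$ independently of the data, for instance uniformly without replacement. Let $P_X$ project orthogonally on $\operatorname{span}\{\phi(x_i):i\in I_X\}$, and $P_Y$ on $\operatorname{span}\{\phi(y_i):i\in I_Y\}$. All results also hold with $x_i$ in place of $y_i$ in the definition of $P_Y$. This covers the choice $P_Y=P_X$ of [1].

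A *Nyström estimator* is any measurable rule, with access to all the data, whose output satisfies $A=P_YAP_X$. The Nyström KRR estimator of [1] is
$$\hat A_\lambda=P_Y\hat B^*,\qquad \hat B=G\hat C_{XY},\qquad G=P_X(P_X\hat CP_X+\lambda I)^{-1}.$$
The formula in [1, Proposition 3.1] computes it in $O(nm_X(m_X+m_Y)+m_Y^3)$ operations.

**Proposition 3.1 (Separating the two sketches).** *Every Nyström estimator satisfies $\mathcal E(A)\ge\|ZP_Y^\perp\|^2$, and*
$$\mathcal E(\hat A_\lambda)\le\|ZP_Y^\perp\|^2+\|Z-S\hat B\|^2.$$

## 4 Sharp learning bounds in operator norm

**Assumptions.** Fix exponents $0<\beta\le\tau\le1$ and $0<\alpha\le2$, and constants $\kappa,c_\tau,c_\beta,a\ge1$.

**Assumption 4.1 (Bounded kernel).** $\|\phi(x)\|\le\kappa$ for $\pi$-almost every $x$.

**Assumption 4.2 (Embedding property).** $\|C_\lambda^{-1/2}\phi(x)\|^2\le c_\tau\lambda^{-\tau}$ for all $\lambda>0$ and $\pi$-almost every $x$.

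**Assumption 4.3 (Spectral decay).** $d_{\rm eff}(\lambda):=\operatorname{tr}(CC_\lambda^{-1})\le c_\beta\lambda^{-\beta}$ for all $\lambda>0$.

For bounded kernels, Assumption 4.2 always holds with $\tau=1$. Assumption 4.3 follows from the eigenvalue decay $\lambda_i(C)=O(i^{-1/\beta})$ assumed in [1].

**Assumption 4.4 (Regularity).** $ZZ^*\preceq a^2T^\alpha$.

If $S$ has dense range, this is equivalent to the condition $C_{XY}C_{XY}^*\preceq a^2C^{1+\alpha}$ of [3], because $C^{1+\alpha}=S^*T^\alpha S$. The hypotheses of [1] therefore imply ours with $\alpha=1$. Values $\alpha<1$ describe misspecified problems, and values $\alpha>1$ describe dynamics that smooth observables.

**Rates.** For $\alpha>1$ define
$$\theta=\frac1\tau\max\Big\{1,\ \frac{\alpha(1+\tau-\beta)}{\alpha+\tau}\Big\},\qquad
\theta_{\rm rev}=\frac1\tau+\Big(1-\frac\beta\tau\Big)\min\Big\{1,\ \frac{\alpha-1}\tau\Big\}.$$
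For $\delta\in(0,1/4]$ write $\ell=\log(1/\delta)$ and
$$\omega_\delta(m)=\begin{cases}(\log(m/\delta)/m)^{1/\tau},&\alpha\le1,\\[2pt] (\ell/m)^{\theta},&\alpha>1.\end{cases}$$
Define $\omega^{\rm rev}_\delta$ in the same way with $\theta_{\rm rev}$ in place of $\theta$. In the *borderline case*, where $\alpha=1+\tau$ and $\beta<\tau<1$, include an extra factor $\log(2m)$ in $\omega^{\rm rev}_\delta$. Finally, let
$$\mathcal R_\delta=\Big(\frac\ell n\Big)^{\frac\alpha{\alpha+\beta}}+\Big(\frac{\log(m_X/\delta)}{m_X}\Big)^{\frac\alpha\tau}+\omega_\delta(m_Y),$$
and define $\mathcal R_\delta^{\rm rev}$ with $\omega^{\rm rev}_\delta$ in place of $\omega_\delta$.

**Theorem 4.5 (Operator norm error for Nyström KRR).** *Let Assumptions 4.1–4.4 hold, and let*
$$\lambda\ge\lambda_*:=\max\Big\{\Big(\frac\ell n\Big)^{\frac1{\alpha+\beta}},\ \Big(\frac{32c_\tau\log(64m_X/\delta)}{m_X}\Big)^{\frac1\tau}\Big\}.$$
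*With probability at least $1-\delta$, we have $\mathcal E(\hat A_\lambda)\lesssim\lambda^\alpha+\omega_\delta(m_Y)$. In particular, for $\lambda=\lambda_*$,*
$$\mathcal E(\hat A_{\lambda})\lesssim\mathcal R_\delta.$$
*For reversible dynamics the same bounds hold with $\omega^{\rm rev}_\delta$ and $\mathcal R^{\rm rev}_\delta$.*

**Theorem 4.6 (Matching lower bound).** *Let $\kappa,c_\tau,c_\beta,a$ exceed a threshold depending only on $\beta$ and $\tau$. For all $n$, all $m_X,m_Y\le n$ and every Nyström estimator $A$, there is a problem satisfying Assumptions 4.1–4.4 on which, with probability at least $1/7$,*
$$\mathcal E(A)\gtrsim\mathcal R_{1/4}.$$
*There is also a reversible problem on which the same holds with $\mathcal R^{\rm rev}_{1/4}$. These problems have a finite state space, a strictly positive definite kernel, and a transition density of at least $1/2$ with respect to $\pi$.*

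Comparing the three terms of $\mathcal R_\delta$ gives the number of landmarks.

**Corollary 4.7 (Number of landmarks).** *Fix $\delta<1/7$ and constants as in Theorem 4.6. The rate $\mathcal E=O(n^{-\alpha/(\alpha+\beta)})$ is attainable by a Nyström estimator with probability $1-\delta$, uniformly over the class, if and only if, up to constant factors,*
$$m_X\ge n^{\frac\tau{\alpha+\beta}}\log n\qquad\text{and}\qquad m_Y\ge\begin{cases}n^{\frac{\alpha\tau}{\alpha+\beta}}\log n,&\alpha\le1,\\ n^{\frac{\alpha}{\theta(\alpha+\beta)}},&\alpha>1.\end{cases}$$
*For reversible dynamics outside the borderline case, $\theta_{\rm rev}$ replaces $\theta$.*

Since $m_X\le n$, the first condition requires $\alpha+\beta>\tau$. The input sketch is the larger one for $\alpha<1$, and the output sketch is the larger one for $\alpha>1$. The exponent $\theta$ exceeds $1/\tau$ exactly when $\alpha(\tau-\beta)>\tau$. Moreover, $\theta_{\rm rev}>\theta$ whenever $\beta<\tau$.

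As an example, take $\alpha=2$, $\beta=1/4$ and $\tau=1$. The error and both sketch sizes then improve polynomially.

| Guarantee | $\mathcal E$ | $m_X$ | $m_Y$ |
|---|---|---|---|
| [1, Theorem 4.6] | $n^{-4/5}$ | $n^{4/5}\log n$ | $n^{4/5}\log n$ |
| Theorem 4.5 | $n^{-8/9}$ | $n^{4/9}\log n$ | $n^{16/21}$ |
| Theorem 4.5, reversible | $n^{-8/9}$ | $n^{4/9}\log n$ | $n^{32/63}$ |

**Idea of the proof.** The output error is the largest value of $\|\mathcal Kh\|^2$ over unit vectors $h\in\mathcal H$ that vanish at the output landmarks. By regularity, only the leading spectral coefficients of $\mathcal Kh$ matter. They are integrals of $h$ against a family of functions that stays bounded because $\mathcal K^*$ is a conditional expectation. The task thus becomes one of simultaneous quadrature, which is easier than reconstructing $h$.

Bounding a quadrature error by a Monte Carlo error on the Nyström residual is an idea of Chatalic et al. [11, 12]. The disappearance of the logarithm parallels a theorem of Krieg and Sonnleitner [13] on Sobolev functions in $L^q$ with $q<2$. Their argument is geometric. Ours uses a supermartingale and the matrix inequality of [16].

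**Remark 4.8 (Square-integrable transitions).** Suppose $\rho$ has a density $p$ with respect to $\pi\otimes\pi$, and $\int p(x,y)^2\,d\pi(x)\le L$ for almost every $y$. Apply Proposition C.2(a) with $\xi(y)=p(\cdot,y)$ and split the landmarks as in Appendix B.3. Then $\omega_\delta(m_Y)$ can be replaced by $L(\ell/m_Y)^{(1+\tau-\beta)/\tau}$. This holds for every $\alpha$, including the value $\alpha=1$ of [1].

## 5 Conclusions

For uniformly sampled landmarks and $0<\alpha\le2$, Nyström KRR achieves the best possible worst-case trade-off between accuracy and the two sketch sizes. The sizes should differ unless $\alpha=1$, and reversibility can reduce the output size. The lower bounds are worst-case statements over kernels and dynamics, so a particular kernel may need fewer landmarks. We have not treated data-dependent landmarks or dependent samples.

## References

1. G. Meanti, A. Chatalic, V. Kostic, P. Novelli, M. Pontil, L. Rosasco. Estimating Koopman operators with sketching to provably learn large scale dynamical systems. arXiv:2306.04520, 2023.
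2. V. Kostic, P. Novelli, A. Maurer, C. Ciliberto, L. Rosasco, M. Pontil. Learning dynamical systems via Koopman operator regression in reproducing kernel Hilbert spaces. NeurIPS, 2022.
3. V. Kostic, K. Lounici, P. Novelli, M. Pontil. Sharp spectral rates for Koopman operator learning. NeurIPS, 2023.
4. S. Fischer, I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. JMLR 21, 2020.
5. Z. Li, D. Meunier, M. Mollenhauer, A. Gretton. Optimal rates for regularized conditional mean embedding learning. NeurIPS, 2022.
6. D. Meunier, Z. Shen, M. Mollenhauer, A. Gretton, Z. Li. Optimal rates for vector-valued spectral regularization learning algorithms. arXiv:2405.14778, 2024.
7. A. Rudi, R. Camoriano, L. Rosasco. Less is more: Nyström computational regularization. NeurIPS, 2015.
8. C. Wang, Y. Wang. Random projections for spectral algorithms: optimal rates in Sobolev norms. arXiv:2610.30948, 2026.
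9. T. El Ahmad, L. Brogat-Motte, P. Laforgue, F. d'Alché-Buc. Sketch in, sketch out: accelerating both learning and inference for structured prediction with kernels. arXiv:2302.10128, 2023.
10. E. Caldarelli et al. Linear quadratic control of nonlinear systems with Koopman operator learning and the Nyström method. arXiv:2403.02811, 2024.
11. A. Chatalic, N. Schreuder, L. Rosasco, A. Rudi. Nyström kernel mean embeddings. ICML, 2022.
12. A. Chatalic, N. Schreuder, E. De Vito, L. Rosasco. Efficient numerical integration in reproducing kernel Hilbert spaces via leverage scores sampling. arXiv:2311.13548, 2023.
13. D. Krieg, M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. IMA J. Numer. Anal. 44, 2024.
14. M. Dereziński, F. Liang, Z. Liao, M. Mahoney. Precise expressions for random projections: low-rank approximation and randomized Newton. NeurIPS, 2020.
15. J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput. 41, 2012.
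16. A. Bandeira, M. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. Invent. Math. 234, 2023.
17. J. Tropp. Freedman's inequality for matrix martingales. Electron. Commun. Probab. 16, 2011.
18. J. Lin, V. Cevher. Optimal convergence for distributed learning with stochastic gradient methods and spectral algorithms. JMLR 21, 2020.
19. V. Yurinsky. *Sums and Gaussian Vectors*. Springer, 1995.

## A Operators and notations

The concentration results used below are collected in Appendix E.

Let $(\mu_i,e_i)$ be the eigenpairs of $T$ with $\mu_i>0$, where the $e_i$ are orthonormal in $L^2_\pi$. We represent $e_i$ in $\mathcal H$ so that the $\sqrt{\mu_i}\,e_i$ are orthonormal eigenvectors of $C$. Let $\Pi_\nu$ project $L^2_\pi$ on $\operatorname{span}\{e_i:\mu_i\ge\nu\}$. Assumption 4.2 gives
$$\sum_{\mu_i\ge\nu}e_i(x)^2\le2\sum_i\frac{\mu_i}{\mu_i+\nu}e_i(x)^2\le2c_\tau\nu^{-\tau}.\tag{1}$$
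Integrating shows that $\Pi_\nu$ has rank at most $2c_\tau\nu^{-\tau}$.

By Douglas' factorization lemma, Assumption 4.4 gives $Z=T^{\alpha/2}\Theta$ with $\|\Theta\|\le a$. Hence
$$\|(I-\Pi_\nu)Z\|\le a\nu^{\alpha/2}.\tag{2}$$

**Lemma A.1 (Reversible dynamics).** *If $\mathcal K=\mathcal K^*$ and $\eta:=\alpha-1>0$, then $\|Zh\|\le a\|T^{\eta/2}Sh\|$ for all $h\in\mathcal H$.*

*Proof.* On the finite-dimensional range of $\Pi_\nu$, consider
$$M(z)=T^{-z}\Pi_\nu\mathcal K\Pi_\nu T^{z-\eta/2}.$$
This function is entire and bounded on vertical strips. Since $\mathcal KT\mathcal K^*\preceq a^2T^\alpha$, we have $\|M(\alpha/2)\|\le a$. Also $M(-1/2)=M(\alpha/2)^*$.

Imaginary powers of $T$ are unitary on this range, so the three lines theorem gives $\|M(0)\|\le a$. Thus $\|\Pi_\nu\mathcal K\Pi_\nu Sh\|\le a\|T^{\eta/2}Sh\|$. Both $Sh$ and $\mathcal KSh$ lie in the closed span of the $e_i$, so we may let $\nu\to0$. ∎

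## B Excess risk of the Nyström KRR estimator

### B.1 Almost-sure decomposition

*Proof of Proposition 3.1.* If $A=P_YA$, then $(Z-SA^*)P_Y^\perp=ZP_Y^\perp$, which gives the first claim. For the second, apply the Cauchy–Schwarz inequality to
$$(Z-S\hat A_\lambda^*)h=ZP_Y^\perp h+(Z-S\hat B)P_Yh.\qquad∎$$

### B.2 Error of the input sketch

**Proposition B.1.** *If $\lambda\ge\lambda_*$, then $\|Z-S\hat B\|^2\lesssim\lambda^\alpha$ with probability at least $1-\delta/2$.*

*Proof.* If $\lambda>1$, the bound $\|Z-S\hat B\|\le\kappa+\kappa^3$ suffices. Assume $\lambda\le1$, so that $\ell\le n$.

The map $m\mapsto\log(64m/\delta)/m$ is decreasing, so $\lambda^\tau\ge32c_\tau\log(64n/\delta)/n$. By Lemmas E.1(a) and E.2, each of the following events has probability at least $1-\delta/8$:
$$\tfrac12C_\lambda\preceq\hat C_\lambda\preceq\tfrac32C_\lambda,\qquad\|C_\lambda^{1/2}P_X^\perp\|^2\le2\lambda.\tag{3}$$

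*A population approximation.* Define $Bh=\sum_{\mu_i\ge\lambda}\mu_i^{\alpha/2}\langle e_i,\Theta h\rangle e_i\in\mathcal H$. Then $SB=\Pi_\lambda Z$. By (2), and since $\alpha\le2$,
$$\|Z-SB\|^2\le a^2\lambda^\alpha,\qquad\|C_\lambda^{-1/2}B\|^2\le a^2\sup_{\mu\ge\lambda}\frac{\mu^{\alpha-1}}{\mu+\lambda}\le a^2\lambda^{\alpha-2}.\tag{4}$$
Let $\psi(x)=\mathbf E[\phi(y)\mid x]$ and $r(x)=\psi(x)-B^*\phi(x)$. Then $\|\mathbf E\,r\otimes r\|=\|Z-SB\|^2$. Applying (1) on the dyadic ranges $2^j\lambda\le\mu_i<2^{j+1}\lambda$ gives
$$\|r(x)\|^2\le2\kappa^2+2a^2\sum_{\mu_i\ge\lambda}\mu_i^\alpha e_i(x)^2\lesssim\lambda^{\alpha-\tau}+\log(e/\lambda).\tag{5}$$

*Decomposition.* Write $\hat C_{XY}=\hat CB+N_1+N_2$, where
$$N_1=\frac1n\sum_i\phi(x_i)\otimes(\phi(y_i)-\psi(x_i)),\qquad N_2=\frac1n\sum_i\phi(x_i)\otimes r(x_i).$$
As in [1], $G\hat C_\lambda P_X=P_X$, so $\hat C_\lambda^{1/2}G\hat C_\lambda^{1/2}$ is an orthogonal projection. The same identity gives
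$$\hat B-B=G(N_1+N_2-\lambda B)-(I-G\hat C_\lambda)P_X^\perp B.$$
Multiply by $\hat C_\lambda^{1/2}$. On the events (3) we obtain
$$\|S(\hat B-B)\|\lesssim\|C_\lambda^{-1/2}N_1\|+\|\hat C_\lambda^{-1/2}N_2\|+\big(\lambda+\|C_\lambda^{1/2}P_X^\perp C_\lambda^{1/2}\|\big)\|C_\lambda^{-1/2}B\|.$$
By (3) and (4), the last term is $\lesssim\lambda^{\alpha/2}$.

*The term $N_1$.* The summands of $C_\lambda^{-1/2}N_1$ are centered. Their Hilbert–Schmidt norm is at most $2\kappa(c_\tau\lambda^{-\tau})^{1/2}$, and its second moment is at most $4\kappa^2d_{\rm eff}(\lambda)$. By (I1), with probability at least $1-\delta/8$,
$$\|C_\lambda^{-1/2}N_1\|^2\lesssim\lambda^{-\tau}\ell^2/n^2+\lambda^{-\beta}\ell/n\lesssim\lambda^{-\beta}\ell/n\le\lambda^\alpha.$$

*The term $N_2$.* By Cauchy–Schwarz, $\|\hat C_\lambda^{-1/2}N_2\|^2\le\|\frac1n\sum_ir(x_i)\otimes r(x_i)\|$. By Lemma E.1(b), (4) and (5), with probability at least $1-\delta/8$ this is
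$$\lesssim\lambda^\alpha+\lambda^{\alpha-\tau}\frac{\log(n/\delta)}n+\log(e/\lambda)\frac{\log(n/\delta)}n.$$
The second term is $\lesssim\lambda^\alpha$. For the third, put $u=\ell/n$. Then $\log(n/\delta)\le2\ell\log(e/u)$ and $\log(e/\lambda)\lesssim\log(e/u)$. So the third term is $\lesssim u\log^2(e/u)\lesssim u^{\alpha/(\alpha+\beta)}\le\lambda^\alpha$.

A union bound over the four events, together with (4), completes the proof. ∎

### B.3 Excess risk rates

*Proof of Theorem 4.5.* By Propositions 3.1 and B.1, it remains to bound $\|ZP_Y^\perp\|^2$ with probability $1-\delta/2$. The output landmarks are i.i.d. with law $\pi$. For $\alpha\le1$, use $\|ZP_Y^\perp\|\le\|SP_Y^\perp\|$ and Lemma E.2.

Let $\alpha>1$. If $m_Y<\lceil\ell\rceil$, the bound $\|Z\|\le\kappa$ suffices. Otherwise form $\lceil\ell\rceil$ disjoint groups of $\lfloor m_Y/\lceil\ell\rceil\rfloor$ landmarks. Proposition C.3 bounds the expected error of each group. By Markov's inequality and independence, all groups exceed $e^2$ times this bound with probability at most $e^{-2\ell}\le\delta/2$. The error of the whole set is at most that of any one group. ∎

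## C Sketching results for the output landmarks

Call $\xi:\mathcal X\to\mathbb R^d$ *$L$-admissible* if $1\le d\le L$, $|\xi|^2\le L$ almost everywhere, and $\int\xi\xi^\top d\pi\preceq I$. For such $\xi$, define the order-preserving linear map
$$\Gamma(D)=\int\langle\phi(x),D\phi(x)\rangle\,\xi(x)\xi(x)^\top d\pi(x).$$

### C.1 The residual projection

We compare the expected residual projection with a resolvent, as [14] does for sub-Gaussian sketches. The proof moves the resolvent parameter at each step, in the spirit of the barrier method [15].

Put $b(0)=\kappa^2$ and $b(s)=c_\tau s^{\tau-1}$ for $s>0$. Then $\langle\phi(x),(I+sC)^{-1}\phi(x)\rangle\le b(s)$ almost everywhere. Let
$$\sigma_j=c_0j^{1/\tau},\qquad c_0=\min\{\kappa^{-2},(\tau2^{1-1/\tau}/c_\tau)^{1/\tau}\}.$$
For $j\ge1$ we have $\sigma_{j+1}-\sigma_j\le c_0\tau^{-1}(2j)^{1/\tau-1}$. Therefore
$$(\sigma_{j+1}-\sigma_j)\,b(\sigma_j)\le1\qquad(j\ge0).\tag{6}$$

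**Lemma C.1.** *Let $Q_0$ be a fixed orthogonal projection, and let $z_1,\dots,z_N$ be i.i.d. with law $\pi$. Let $Q_t$ project on $V_t=\{h\in\operatorname{ran}Q_0:h(z_1)=\dots=h(z_t)=0\}$.*

*(a) We have $\mathbf EQ_N\preceq(I+\sigma_NC)^{-1}$.*

*(b) If $\|Q_0CQ_0\|\le\Lambda$ and $\xi$ is $L$-admissible, then*
$$\mathbf E\|\Gamma(Q_N)\|\lesssim N^{1-1/\tau}+\Lambda\sqrt{NL}\,\log(2L).$$

*Proof.* Let $D_t(s)=Q_t(I+sQ_tCQ_t)^{-1}Q_t$. Equivalently,
$$\langle v,D_t(s)v\rangle=\sup_{h\in V_t}\{2\langle v,h\rangle-\|h\|^2-s\langle h,Ch\rangle\}.\tag{7}$$
Thus $D_t(s)\preceq Q_t$ and $D_t(s)\preceq(I+sC)^{-1}$.

Set $s_t=\sigma_{N-t}$ and $\Delta_t=s_{t-1}-s_t$. At step $t$, write
$$D=D_{t-1}(s_t),\qquad\phi_t=\phi(z_t),\qquad W_t=\Delta_t\,D\phi_t\otimes D\phi_t.$$
By (6), $\Delta_t\langle\phi_t,D\phi_t\rangle\le1$. Since $\phi_t\perp V_t$ and $V_t\subset V_{t-1}$, formula (7) gives, for every real $w$,
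$$\langle v,D_t(s_t)v\rangle\le\langle v-w\phi_t,D(v-w\phi_t)\rangle.$$
Choosing $w=\Delta_t\langle v,D\phi_t\rangle$ yields
$$0\preceq D_t(s_t)\preceq D-W_t.\tag{8}$$

For $x\ge0$ we have $(1+s_tx)^{-1}-(1+s_{t-1}x)^{-1}\le\Delta_tx(1+s_tx)^{-2}$. Apply this to $Q_{t-1}CQ_{t-1}$, and write $\mathbf E_{t-1}$ for expectation given $z_1,\dots,z_{t-1}$:
$$D-D_{t-1}(s_{t-1})\preceq\Delta_tDCD=\mathbf E_{t-1}W_t.$$
Combine this with (8) and sum over $t$:
$$Q_N=D_N(0)\preceq(I+\sigma_NC)^{-1}+\sum_{t=1}^N(\mathbf E_{t-1}W_t-W_t).\tag{9}$$
Taking expectations proves (a).

For (b), let $U_t=\Gamma(W_t)\succeq0$. By (8), $W_t\preceq Q_0$, so $W_t=g\otimes g$ with $g\in\operatorname{ran}Q_0$ and $\|g\|\le1$. Hence $\|U_t\|\le L\int g^2d\pi\le L\Lambda$.

Next, $DCD\preceq\Lambda D^2\preceq\Lambda D$. By (6), this gives $\mathbf E_{t-1}U_t\preceq\Lambda\Delta_tb(s_t)I\preceq\Lambda I$. The martingale differences $X_t=\mathbf E_{t-1}U_t-U_t$ therefore satisfy
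$$X_t\preceq\Lambda I,\qquad\mathbf E_{t-1}X_t^2\preceq\mathbf E_{t-1}U_t^2\preceq L\Lambda^2I.$$
Integrating the tail bound (I3) gives $\mathbf E\,\lambda_{\max}(\sum_tX_t)_+\lesssim\Lambda\sqrt{NL}\log(2L)$. Now apply $\Gamma$ to (9). The first term contributes at most $b(\sigma_N)\lesssim N^{1-1/\tau}$. ∎

### C.2 Simultaneous quadrature

In the rest of Appendix C, $Q$ projects on the functions in $\mathcal H$ that vanish at $m$ i.i.d. points with law $\pi$.

**Proposition C.2.** *Let $F=\int\phi\otimes\xi\,d\pi$.*

*(a) If $\xi$ takes values in a Hilbert space and $\|\xi\|^2\le L$ almost everywhere, then*
$$\mathbf E\|QF\|^2\lesssim L\,m^{-(1+\tau-\beta)/\tau}.$$

*(b) If $\xi$ is $L$-admissible and $L\le m$, then*
$$\mathbf E\|QF\|^2\lesssim m^{-1/\tau}\big(1+\sqrt{L/m}\,\log^{4+1/\tau}(2m)\big).$$

*Proof.* We have $\|F\|^2\le\kappa^2L$ in (a) and $\|F\|\le\kappa$ in (b), so we may assume $m\ge3$. Form three disjoint groups of $N=\lfloor m/3\rfloor$ points. Let $Q_0$ be the residual projection of the first group, and $Q_N$ that of the first two.

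For the points $z_j'$ of the third group, put $\zeta_j=Q_N\phi(z_j')$ and $\xi_j=\xi(z_j')$. Since $QQ_N=Q$ and $Q\zeta_j=0$,
$$\|QF\|\le\Big\|Q_NF-\frac1N\sum_j\zeta_j\otimes\xi_j\Big\|.\tag{10}$$
Given the first two groups, the summands are i.i.d. with mean $Q_NF$. Write $\mathbf E'$ for the corresponding conditional expectation.

(a) Bounding the right side of (10) by its Hilbert–Schmidt norm gives $\mathbf E'\|QF\|^2\le\frac LN\operatorname{tr}(Q_NC)$. By Lemma C.1(a),
$$\mathbf E\operatorname{tr}(Q_NC)\le\sigma_N^{-1}d_{\rm eff}(1/\sigma_N)\lesssim N^{-(1-\beta)/\tau}.$$

(b) Apply Lemma E.2 to the first group, with failure probability $(2N)^{-1/\tau}$. The failure event contributes $\lesssim m^{-1/\tau}$ to the expectation. Outside it,
$$\|Q_0CQ_0\|\le\Lambda\quad\text{and}\quad\|Q_0\phi(x)\|^2\le N\Lambda\ \text{ a.e.},\qquad\text{where }\Lambda\asymp(\log(2m)/m)^{1/\tau}.$$

By Gaussian symmetrization, (10) gives $\mathbf E'\|QF\|^2\lesssim N^{-2}\mathbf E'\|\sum_jg_j\zeta_j\otimes\xi_j\|^2$, with independent standard Gaussians $g_j$. Given all the points, this sum is a Gaussian matrix with at most $m$ rows and columns. Put
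$$H_1=\Big\|\sum_j\|\zeta_j\|^2\xi_j\xi_j^\top\Big\|,\qquad H_2=\Big\|\sum_j\zeta_j\otimes\zeta_j\Big\|.$$
The parameters in (I4) satisfy $\sigma^2\le H_1+LH_2$ and $v^2\le LH_2$. The second bound holds because
$$\sum_j\langle\zeta_j,M\xi_j\rangle^2\le L\sum_j|M^*\zeta_j|^2\le LH_2\|M\|_{\rm HS}^2.$$
Lemma E.1(b), applied to the vectors $\|\zeta_j\|\xi_j$ and to the vectors $\zeta_j$, gives
$$\mathbf E'H_1\lesssim N\|\Gamma(Q_N)\|+NL\Lambda\log(2N),\qquad\mathbf E'H_2\lesssim N\Lambda\log(2N).$$
By (I4), it follows that
$$\mathbf E'\|QF\|^2\lesssim\frac{\|\Gamma(Q_N)\|}N+\frac{L\Lambda\log^4(2m)}N.$$
Average over the second group with Lemma C.1(b), and use $L\le m$. ∎

### C.3 The output error

**Proposition C.3.** *Let $\alpha>1$. Then $\mathbf E\|ZQ\|^2\lesssim m^{-\theta}$. For reversible dynamics, $\mathbf E\|ZQ\|^2\lesssim m^{-\theta_{\rm rev}}$, with an extra factor $\log(2m)$ in the borderline case.*

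*Proof.* Since $\|Z\|\le\kappa$, we may assume that $m$ is large. Cut-offs $\nu$ with $\Pi_\nu=0$ satisfy all the bounds below trivially.

*General dynamics.* Let $e=(e_i)_{\mu_i\ge\nu}$ and $L=2c_\tau\nu^{-\tau}$. By (1), $e$ is $L$-admissible. By Jensen's inequality and stationarity, so is $\xi(y)=\mathbf E[e(x)\mid y]$. For this $\xi$ we have $F^*h=(\langle e_i,Zh\rangle)_{\mu_i\ge\nu}$. Hence (2) gives
$$\|ZQ\|^2\le\|QF\|^2+a^2\nu^\alpha.$$

First take $\nu=m^{-1/(\alpha\tau)}$. Then $L\asymp m^{1/\alpha}$ with $1/\alpha<1$, so Proposition C.2(b) gives $\mathbf E\|ZQ\|^2\lesssim m^{-1/\tau}$.

Next take $\nu^{\alpha+\tau}=m^{-(1+\tau-\beta)/\tau}$. Proposition C.2(a) gives $\mathbf E\|ZQ\|^2\lesssim\nu^\alpha$. The smaller of these two bounds is $m^{-\theta}$.

*Reversible dynamics.* Let $\eta=\alpha-1$. Lemma A.1 and the identity $\mu^\eta=\int_0^\mu\eta\nu^{\eta-1}d\nu$ give
$$\|ZQ\|^2\le a^2\int_0^{\kappa^2}\eta\nu^{\eta-1}\|\Pi_\nu SQ\|^2d\nu.$$
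Here $\|\Pi_\nu SQ\|=\|QF\|$ with $\xi=e$. Put
$$q=m^{\beta/\tau-1},\qquad\nu_1=q^{1/\tau},\qquad\nu_0=\nu_1m^{-\beta/(2\tau^2)}.$$
For $\nu\ge\nu_0$ we have $L\lesssim m^{1-\beta/(2\tau)}$. Lemma E.2, Proposition C.2(b) and Proposition C.2(a) give, respectively,
$$m^{1/\tau}\,\mathbf E\|\Pi_\nu SQ\|^2\lesssim\begin{cases}\log^{1/\tau}(2m),&\nu<\nu_0,\\1,&\nu_0\le\nu\le\nu_1,\\q\nu^{-\tau},&\nu>\nu_1.\end{cases}$$
Since $\nu_0^\eta\log^{1/\tau}(2m)\lesssim\nu_1^\eta$, integration yields
$$\mathbf E\|ZQ\|^2\lesssim m^{-1/\tau}\Big(q^{\eta/\tau}+q\int_{\nu_1}^{\kappa^2}\nu^{\eta-\tau-1}d\nu\Big).$$
The bracket is $\lesssim q^{\min\{1,\eta/\tau\}}$ if $\eta\ne\tau$, and $\lesssim q\log(e/q)$ if $\eta=\tau$. This proves the claim except when $\eta=\tau=1$.

In that case Lemma A.1 gives $\|ZQ\|\le a\|QC\|$. Proposition C.2(a) with $\xi=\phi$ then gives the bound $m^{-(2-\beta)}=m^{-\theta_{\rm rev}}$. ∎

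## D Lower bounds

To prove Theorem 4.6, it suffices to treat each of the three terms of the rate separately.

### D.1 Finite models

Let $\mathcal X$ be finite, with $\pi>0$. Unmarked norms, inner products and tensor products now refer to $L^2_\pi$. An operator $0\prec T\preceq I$ defines the kernel $k(x,x')=\sum_i\mu_ie_i(x)e_i(x')$, for which $\|h\|_{\mathcal H}^2=\langle h,T^{-1}h\rangle$.

We have $\mu/(\mu+\lambda)\le(\mu/\lambda)^s$ for $0\le s\le1$. Hence Assumptions 4.1–4.4 hold once the quantities
$$\max_x\sum_i\mu_i^\tau e_i(x)^2,\qquad\operatorname{tr}T^\beta,\qquad\|T^{-\alpha/2}\mathcal KT^{1/2}\|\tag{11}$$
are bounded by the threshold in the theorem. To bound the first one we use $\sum_ie_i(x)^2=1/\pi(x)$.

Suppose that $f_j,g_j$ have mean zero. Then $\mathcal K=1\otimes1+\sum_jf_j\otimes g_j$ is a Koopman operator with invariant law $\pi$, provided its density $1+\sum_jf_j(x)g_j(y)$ is nonnegative.

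Consider $N$ disjoint sets of mass $p\le1/2$. The number of them missed by $m$ independent draws has mean $w=N(1-p)^m$. Its variance is at most $w$, because $(1-2p)^m\le(1-p)^{2m}$. By Chebyshev's inequality,
$$w\ge8\quad\Longrightarrow\quad\mathbb P(\text{at least }w/2\text{ sets are missed})\ge1/2.\tag{12}$$
Fewer draws only make this event more likely. In D.3 and D.4 we may therefore increase $m$ by a bounded factor, and assume that it is a sufficiently large power of two.

### D.2 The sample size

This term is classical (see [3]). We check it within the reversible class.

Let $N=\lceil n^{\beta/(\alpha+\beta)}\rceil$, $\mu=N^{-1/\beta}$ and $\gamma=\mu^{\alpha/2}/8$. Give $\{1,\dots,N\}\times\{\pm1\}^2$ the uniform law. For $\sigma\in\{\pm1\}^N$, put $g(i,s,t)=t$, $f_\sigma(i,s,t)=\sigma_is$ and
$$\mathcal K_\sigma=1\otimes1+\gamma(f_\sigma\otimes g+g\otimes f_\sigma).$$
Let $T$ equal $1$ on $\operatorname{span}\{1,g\}$ and $\mu$ on its orthogonal complement. The density is at least $3/4$, and the quantities (11) are at most $6$.

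If $\sigma$ and $\sigma'$ differ in one coordinate, the $\chi^2$ divergence between the laws of one pair is at most $16\gamma^2/N\le1/(4n)$. The two samples thus have Kullback–Leibler divergence at most $1/4$, and total variation distance at most $1/2$.

For uniformly random $\sigma$, any guess of a given coordinate is therefore wrong with probability at least $1/4$. It follows that any guess of $\sigma$ makes at least $N/8$ errors with probability at least $1/7$, for some $\sigma$.

Guess $\sigma_i$ by the sign of $\langle A^*g,s\mathbf 1_{\{i\}}\rangle$. We have $\|g\|_{\mathcal H}=1$ and $Zg=\gamma f_\sigma$, so each error contributes at least $\gamma^2/N$ to $\|(Z-SA^*)g\|^2$. Thus $\mathcal E(A)\ge\gamma^2/8\asymp n^{-\alpha/(\alpha+\beta)}$ with probability at least $1/7$.

### D.3 Input landmarks, and output landmarks for $\alpha\le1$

Put
$$\epsilon=\frac{\alpha\beta}4,\qquad N=\lceil m^\epsilon\rceil,\qquad p=\frac{\epsilon\log m}{4m},\qquad\mu=p^{1/\tau},\qquad\nu=N^{-1/\beta}.$$
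Take $3N$ pairs of states, with equal masses within each pair. There are $N$ light pairs of mass $p$ each, and $2N$ heavy pairs sharing the remaining mass equally. For large $m$, each heavy pair has mass at least $1/(4N)\ge p$, and $\mu\le\nu$.

Each pair supports a unit vector of mean zero. Call these vectors $v_i$ on the light pairs, and $f_i,g_i$ on the heavy pairs, for $i\le N$. Let $T$ have eigenvalue

- $1$ on the constants,
- $\nu$ on the $g_i$,
- $\mu$ on the $f_i+v_i$,
- $\mu/2$ on the orthogonal complement of all these vectors.

The first two quantities in (11) are at most $7$. Moreover $N(1-p)^m\ge m^{\epsilon/2}$. By (12), with probability at least $1/2$ the landmarks miss some light pair $i$.

*Input landmarks ($m=m_X$).* Let $\gamma=\mu^{\alpha/2}\nu^{-1/2}$ and
$$\mathcal K=1\otimes1+\gamma\sum_j(f_j\otimes g_j+g_j\otimes f_j).$$
The density differs from $1$ by at most $4N\gamma\lesssim m^{-\alpha/8}\log m$, which is below $1/2$ for large $m$. The last quantity in (11) is at most
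$$1+\gamma(\mu/2)^{-\alpha/2}\nu^{1/2}+\gamma\nu^{-\alpha/2}\mu^{1/2}\le4.$$

Let $u=3v_i-f_i$, so that $Tu=2\mu v_i$. At every input landmark $x$ we have $\langle u,k(x,\cdot)\rangle=(Tu)(x)=0$. Hence $u$ is orthogonal to the range of $SA^*$.

The function $h=\sqrt\nu\,g_i$ has unit norm in $\mathcal H$, and $\langle u,Zh\rangle=-\mu^{\alpha/2}$. Since $\|u\|^2=10$,
$$\mathcal E(A)\ge\mu^\alpha/10\asymp(\log m/m)^{\alpha/\tau}.$$

*Output landmarks ($m=m_Y$, $\alpha\le1$).* Take $\mathcal K=\frac12(I+1\otimes1)$. It commutes with $T$, so the last quantity in (11) is at most $1$. The function $v_i$ vanishes at the output landmarks, with $\|v_i\|_{\mathcal H}^2\le2/\mu$ and $\|\mathcal Kv_i\|^2=1/4$. By Proposition 3.1, $\mathcal E(A)\ge\mu/8\asymp(\log m/m)^{1/\tau}$.

Both examples are reversible.

### D.4 Output landmarks for $\alpha>1$

Let $m=m_Y$, and let $N$ be the largest power of two not exceeding $m^{\beta/\tau}/4$. Put $q=N/m\le1/4$, $\mu=m^{-1/\tau}$ and $\eta=\alpha-1$.

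Each model below contains a set $U$ of $N$ states of mass $1/m$, and satisfies $T\succeq\mu I$. By (12), with probability at least $1/2$ the missed states of $U$ have total mass $q'\ge q/8$. Let $h$ be their indicator. Then $\|h\|^2_{\mathcal H}\le q'/\mu$, so Proposition 3.1 gives
$$\mathcal E(A)\ge\mu\|\mathcal Kh\|^2/q'.\tag{13}$$

*General dynamics.* Let $p=\max\{q,(\mu q)^{\tau/(\alpha+\tau)}\}$, which is at most $1/4$ for large $m$. Add three states $z_1,z_2,z_3$ with masses $p$, $\frac12-p$ and $\frac12-q$. Define
$$f=\frac{\mathbf 1_{z_1}}p-\frac{\mathbf 1_{z_2}}{1/2-p},\qquad g=\frac{\mathbf 1_U}q-\frac{\mathbf 1_{z_3}}{1/2-q},\qquad\mathcal K=1\otimes1+\frac q8f\otimes g.$$
The functions $1,f,g$ are orthogonal, with $1\le p\|f\|^2\le2$ and $1\le q\|g\|^2\le2$. Since $f(x)g(y)\ge-4/q$, the density is at least $1/2$.

Let $T$ equal $1$ on the constants, $p^{1/\tau}$ on $f$, and $\mu$ on their orthogonal complement. The first two quantities in (11) are at most $3$. The third equals $1$, because
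$$\Big\|\frac q8T^{-\alpha/2}(f\otimes g)T^{1/2}\Big\|^2\le\frac{\mu q}{16\,p^{1+\alpha/\tau}}\le1.$$
Since $\langle g,h\rangle=q'/q$, we have $\|\mathcal Kh\|^2\ge q'^2/(64p)$. By (13),
$$\mathcal E(A)\gtrsim\frac{\mu q}p=\min\{\mu,(\mu q)^{\alpha/(\alpha+\tau)}\}\asymp m^{-\theta}.$$

*Reversible dynamics.* On the same space, let $T$ equal $1$ on the constants, $q^{1/\tau}$ on $g$, and $\mu$ on their orthogonal complement. Take
$$\mathcal K=1\otimes1+\tfrac18q^{1+\eta/(2\tau)}g\otimes g.$$
The density is at least $1/2$. The eigenvalue of $\mathcal K$ on $g$ is at most $q^{\eta/(2\tau)}/4$, and the quantities (11) are at most $3$. Now $\|\mathcal Kh\|^2\ge q'^2(1+q^{\eta/\tau-1}/64)$, so
$$\mathcal E(A)\gtrsim\mu(q+q^{\eta/\tau})\asymp m^{-\theta_{\rm rev}}.$$

*The borderline case.* Here $\eta=\tau<1$, and $q=2^{-J}$ with $J\asymp\log m$. Put $q_j=2^jq$, and add to $U$ states $z_1,\dots,z_J$ with masses $q_j/2$. Let $U_j=U\cup\{z_1,\dots,z_j\}$, with $U_0=U$. The Haar functions
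$$g_j=q_j^{-1/2}(\mathbf 1_{U_{j-1}}-\mathbf 1_{z_j})$$
are orthonormal and have mean zero.

Let $T$ equal $1$ on the constants, $q_j^{1/\tau}$ on $g_j$, and $\mu$ on their orthogonal complement. Then $\operatorname{tr}T^\beta$ is bounded in terms of $\beta/\tau$. Splitting the following sum at $q_j=\lambda^\tau$ gives
$$\|C_\lambda^{-1/2}\phi(x)\|_{\mathcal H}^2\le2\lambda^{-\tau}+\sum_jq_j^{-1}\min\{1,q_j^{1/\tau}/\lambda\}\le c(\tau)\lambda^{-\tau}.$$
This is Assumption 4.2, and taking $\lambda=1$ gives Assumption 4.1.

Take $\mathcal K=1\otimes1+\frac12\sum_jq_j^{1/2}g_j\otimes g_j$. The last quantity in (11) equals $1$. The operator $E_j=1\otimes1+\sum_{i\ge j}g_i\otimes g_i$ is the conditional expectation given the partition $\{U_{j-1},\{z_j\},\dots,\{z_J\}\}$. Since $q_j^{1/2}$ increases to $1$, $\mathcal K$ is the average of $1\otimes1$ and a convex combination of the $E_j$. It is therefore a reversible Koopman operator with density at least $1/2$.

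Finally, $\langle g_j,h\rangle=q'q_j^{-1/2}$, so $\|\mathcal Kh\|^2\ge Jq'^2/4$. By (13),
$$\mathcal E(A)\gtrsim J\mu q\asymp m^{-\theta_{\rm rev}}\log m.$$
This completes the proof of Theorem 4.6. ∎

## E Concentration results

### E.1 Generic inequalities

**(I1) Bernstein's inequality in Hilbert space** [19, Theorem 3.3.4]. Let $v_i$ be i.i.d. and centered, with $\|v_i\|\le R$ and $\mathbf E\|v_i\|^2\le s^2$. With probability at least $1-\delta$,
$$\Big\|\frac1N\sum_{i\le N}v_i\Big\|\lesssim\frac{R\log(2/\delta)}N+s\sqrt{\frac{\log(2/\delta)}N}.$$

**(I2) Bernstein's inequality for operators** [18, Lemma 24]. Let $A_i$ be i.i.d. centered self-adjoint Hilbert–Schmidt operators. Suppose $\|A_i\|\le R$ and $\mathbf EA_i^2\preceq V$, with $V$ of trace class. Put $u=\log(4\operatorname{tr}V/(\delta\|V\|))$. With probability at least $1-\delta$,
$$\Big\|\frac1N\sum_{i\le N}A_i\Big\|\le\frac{2Ru}{3N}+\sqrt{\frac{2\|V\|u}N}.$$

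**(I3) Freedman's inequality for matrices** [17, Theorem 1.2]. Let $X_t$ be self-adjoint $d\times d$ martingale differences. Suppose that, almost surely, $X_t\preceq RI$ and $\|\sum_t\mathbf E_{t-1}X_t^2\|\le s^2$. Then
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_tX_t\Big)\ge u\Big)\le d\exp\Big(-\frac{u^2/2}{s^2+Ru/3}\Big).$$

**(I4) Gaussian series** [16, Corollary 2.2 and Lemma 2.5]. Let $X=\sum_jg_jA_j$, where the $g_j$ are independent standard Gaussians and the $A_j$ have at most $d$ rows and columns. Put
$$\sigma^2=\max\Big\{\Big\|\sum_jA_j^*A_j\Big\|,\Big\|\sum_jA_jA_j^*\Big\|\Big\},\qquad v^2=\sup_{\|M\|_{\rm HS}\le1}\sum_j\langle A_j,M\rangle_{\rm HS}^2.$$
Then $\mathbf E\|X\|\lesssim\sigma+v\log^{3/2}(2d)$. The Gaussian Poincaré inequality gives $\operatorname{Var}\|X\|\le\sigma^2$, so
$$\mathbf E\|X\|^2\lesssim\sigma^2+v^2\log^3(2d).$$

### E.2 Applied concentration lemmas

**Lemma E.1.** *Let $v_1,\dots,v_N$ be bounded i.i.d. vectors in a separable Hilbert space, and let $0<\delta<1$. Put $\Sigma=\mathbf E\,v_1\otimes v_1$, $\hat\Sigma=\frac1N\sum_iv_i\otimes v_i$ and $M=N/(32\log(8N/\delta))$.*

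*(a) If $t>0$ and $\|(\Sigma+t)^{-1/2}v_1\|^2\le M$ almost surely, then with probability at least $1-\delta$,*
$$\tfrac12(\Sigma+t)\preceq\hat\Sigma+t\preceq\tfrac32(\Sigma+t).$$

*(b) If $\|v_1\|^2\le R$ almost surely, then $\|\hat\Sigma\|\lesssim\|\Sigma\|+R\log(2N/\delta)/N$ with probability at least $1-\delta$. Moreover, $\mathbf E\|\hat\Sigma\|\lesssim\|\Sigma\|+R\log(2N)/N$.*

*Proof.* (a) Let $w_i=(\Sigma+t)^{-1/2}v_i$ and $A_i=w_i\otimes w_i-\mathbf E\,w_i\otimes w_i$. Then $\|A_i\|\le M$. Fix a unit vector $o$ and take $V=M(\mathbf E\,w_1\otimes w_1+o\otimes o)$. We have
$$\mathbf EA_i^2\preceq V,\qquad M\le\|V\|\le2M,\qquad\operatorname{tr}V/\|V\|\le M+1\le2N.$$
So the bound in (I2) is at most $1/48+1/\sqrt8<1/2$.

(b) Apply (a) with $t=R/M$. For the expectation, take $\delta=1/(2N)$ and use $\|\hat\Sigma\|\le R$ on the failure event. ∎

The last lemma is a version of the uniform Nyström bound of [7].

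**Lemma E.2.** *Let $Q$ project on the functions in $\mathcal H$ that vanish at $m$ i.i.d. points with law $\pi$. If $\lambda^\tau\ge32c_\tau\log(8m/\delta)/m$, then with probability at least $1-\delta$,*
$$\|C_\lambda^{1/2}Q\|^2\le2\lambda\qquad\text{and}\qquad\|Q\phi(x)\|^2\le m\lambda\quad\text{for almost every }x.$$
*Moreover, $\mathbf E\|SQ\|^2\lesssim(\log(2m)/m)^{1/\tau}$.*

*Proof.* Let $\tilde C$ be the empirical covariance of the $m$ points. Then $Q$ projects on $\ker\tilde C$. By Lemma E.1(a), with probability at least $1-\delta$,
$$Q\preceq\lambda\tilde C_\lambda^{-1}\preceq2\lambda C_\lambda^{-1}.$$
This gives the first bound, and also $\|Q\phi(x)\|^2\le2c_\tau\lambda^{1-\tau}\le m\lambda$. For the expectation, take $\delta=(2m)^{-1/\tau}$ and use $\|S\|\le\kappa$ on the failure event. ∎
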